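# OR-SAGA on separable data: Finite termination and a stepsize threshold

Claude

*Autonomous unpublished manuscript*

**Abstract— We ask whether the over-relaxed stochastic average gradient mapping algorithm (OR-SAGA) of Necoara and Patrascu can reach a minimizer exactly. We show that it does so almost surely, after finitely many iterations, when the components grow quadratically and share a ball of minimizers. This covers intersections of arbitrary closed convex sets, in any dimension, and also the smooth squared hinge loss on separable data, where ADMM need not terminate. For this loss, with $N$ samples and margin $1/\kappa$, we prove that the termination time has a threshold in the stepsize $\rho$. For relaxation parameters $1/N\le\alpha\le 2/(2N-1)$, its mean is polynomial above $\rho^*=\kappa/\sqrt{8\alpha N}$. It can be exponential in $\kappa$ just below $\rho^*$ if $N=2$, and just below $\rho^*/\sqrt2$ for every $N$. In particular, at a fixed stepsize, over-relaxation can reduce the termination time from exponential to polynomial.**

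## I. Introduction

Variance reduced methods are designed for finite sum problems
$$\min_{x\in\mathbb R^n}\ \frac1N\sum_{j=1}^N f_j(x),\tag{1}$$
and they are usually judged by their rate of convergence. In several applications, however, the minimizers fill a set with nonempty interior, and one may hope to land in it. Two examples are the following.

1. *Convex feasibility.* Each $f_j$ is the indicator function of a closed convex set, and the sets have a common interior point.

2. *Classification of separable data.* The squared hinge loss gives
$$f_j(x)=\tfrac12\max{}^2\{0,a_j^Tx-b_j\},\qquad \|a_j\|=1.\tag{2}$$
The data have margin $1/\kappa$ if some unit vector $\nu$ satisfies $a_j^T\nu\le-1/\kappa$ for all $j$. Up to normalization and a ridge term, this is the test problem of [11].

Point-SAGA [5] evaluates one proximal operator per iteration, and its rate for strongly convex components has been improved in [4], [15]. Necoara and Patrascu [11] interpreted it as a stochastic ADMM and introduced the relaxed family OR-SAGA. Their experiments favor over-relaxation, although their bounds do not. A related randomized ADMM has sublinear ergodic rates on convex problems [6]. All these results concern approximate solutions.

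Finite termination has been studied for projection methods. For linear inequalities with an interior solution, it holds for the reflection method [10] and for Spingarn's method [14], which is a form of Douglas–Rachford splitting. The closest earlier results [1], [2] extend the latter to an affine subspace and a locally polyhedral set, to a hyperplane and an epigraph, and to further special pairs. Other methods force termination by moving a prescribed distance at each correction [3], [9], [12], [13]. Splitting methods lose the property on smooth losses. Indeed, if all $f_j(x)=\frac12\max^2\{0,x\}$ and $x^0>0$, then consensus ADMM with zero initial multipliers reduces to $x^{k+1}=x^k/(1+\rho)$. So does the stochastic proximal point method.

In this paper we show that OR-SAGA terminates in both examples, with no modification. The cause is the random lifetime of its stored gradients. We first prove a general termination theorem with a dimension-free bound (Theorem 3.2). For (2), we then locate the stepsize at which the termination time changes from exponential to polynomial (Theorems 4.5 and 4.7). To our knowledge, these are the first finite termination results for Point-SAGA and its relaxations.

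### A. Problem formulation

Let $N\ge2$, let the $f_j$ be proper, closed and convex, and put $X_j=\arg\min f_j$.

*Assumption 1.1:* The set $X=\bigcap_jX_j$ has nonempty interior.

*Assumption 1.2:* There is $\sigma>0$ such that $f_j(x)-\min f_j\ge\frac\sigma2\operatorname{dist}^2(x,X_j)$ for all $x$ and $j$.

Indicator functions and the losses (2) satisfy Assumption 1.2 with $\sigma=1$. Both assumptions hold throughout, and
$$\rho>0,\qquad 0<\alpha\le\frac2{2N-1},\qquad \theta=\alpha N\le\frac43 .$$
Point-SAGA is the case $\theta=1$.

## II. OR-SAGA is a relaxation method with random step lengths

We store $\rho$ times the gradient mappings of [11]. The method then reads as follows.

> **Algorithm OR-SAGA** $(x^0,u^0,\rho,\alpha)$. For $k\ge0$:
> 1. Draw $i\in[N]$ uniformly and independently of the past.
> 2. Set $U^k=\sum_ju_j^k$ and $y^k=x^k-\alpha U^k$.
> 3. Set $x^{k+1}=\operatorname{prox}_{\rho f_i}(y^k+u_i^k)$.
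> 4. Set $u_i^{k+1}=y^k+u_i^k-x^{k+1}$ and keep the other entries.

A state $Z=(x,u)$ with $x\in X$ and $u=0$ never changes. The *termination time* $\tau$ is the first $k$ at which $Z^k$ is such a state.

A superscript $+$ denotes the next iterate, and $(\hat x_j,\hat u_j)$ is the pair that steps 3 and 4 would produce if $j$ were drawn. We write $\|u\|^2=\sum_j\|u_j\|^2$ and $\|u\|_1=\sum_j\|u_j\|$. The point $w=x+U$ satisfies
$$w^+=w-\alpha U.\tag{3}$$
Thus an entry $u_j$ that is stored for $T$ iterations moves $w$ by $-\alpha Tu_j$. Since $T$ is geometric, this step can be arbitrarily long.

Because $\hat u_j\in\rho\,\partial f_j(\hat x_j)$, we have
$$\langle\hat u_j,\hat x_j-z\rangle\ge\tfrac{\rho\sigma}2\operatorname{dist}^2(\hat x_j,X_j)\ge0\qquad\forall z\in X_j.\tag{4}$$
Minimizing over $z$ in a closed ball $B(c,r)\subseteq X$ gives
$$\langle\hat u_j,\hat x_j-c\rangle\ge r\|\hat u_j\|.\tag{5}$$

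Define $\xi=w-\theta U$, $Q=\|u\|^2+(1-\theta)\|U\|^2$ and
$$W_z=\|\xi-z\|^2+\theta Q=(1-\theta)\|w-z\|^2+\theta\big(\|x-z\|^2+\|u\|^2\big).$$
This extends the type of Lyapunov function used in [4], [5]. We have $Q\ge\|u\|^2/3$, since $(\theta-1)N\le2/3$. We also have $\sqrt{\theta Q}\le2\|u\|_1$.

*Lemma 2.1:* If $B(c,r)\subseteq X$ with $r\ge0$, then
$$\mathbb E[W_c^+]\le W_c-2\alpha r\|\hat u\|_1.$$

*Proof:* Translate $c$ to $0$. From $\hat x_i+\hat u_i=y+u_i$, the expected change of $\|x\|^2+\|u\|^2$ is
$$2\Big(\frac1N-\alpha\Big)\langle x,U\rangle+\Big(\alpha^2-\frac{2\alpha}N\Big)\|U\|^2-\frac2N\sum_j\langle\hat u_j,\hat x_j\rangle.$$
By (3), $\|w\|^2$ changes by $-2\alpha\langle x,U\rangle+(\alpha^2-2\alpha)\|U\|^2$. Hence
$$\mathbb E[W_0^+]-W_0=-\alpha\big(2-(2N-1)\alpha\big)\|U\|^2-2\alpha\sum_j\langle\hat u_j,\hat x_j\rangle,$$
and (5) completes the proof. ■

We measure the error and the conditioning of a state by
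$$\delta^2=\min_{z\in X}W_z,\qquad \Phi=\inf\{W_c/r^2:\ B(c,r)\subseteq X,\ r>0\}.$$
The minimum is attained at the projection $P_X\xi$, and $\delta=0$ exactly at terminal states. By Lemma 2.1, $\Phi_k=\Phi(Z^k)$ is a supermartingale. If $u^0=0$ and $B(c,r)\subseteq X$, then $\Phi_0\le\|x^0-c\|^2/r^2$.

*Lemma 2.2:* If $\Phi\le\Gamma^2$ with $\Gamma\ge1$, then
$$\delta\le\Gamma\Big[\Big(1+\frac2{\rho\sigma}\Big)\|\hat u\|_1+4\|u\|_1\Big].$$

*Proof:* Let $d=\max_j\operatorname{dist}(\xi,X_j)$ and $B(c,r)\subseteq X$. We use the classical argument of [7]. If $d>0$, the point $(r\xi+dc)/(r+d)$ is a convex combination of $P_{X_j}\xi$ and $c+\frac rd(\xi-P_{X_j}\xi)$, so it lies in every $X_j$. It follows that $\operatorname{dist}(\xi,X)\le\Gamma d$.

By (4), $\operatorname{dist}(\hat x_j,X_j)\le\frac2{\rho\sigma}\|\hat u_j\|$. Moreover,
$$\xi-\hat x_j=\hat u_j-u_j+(1-\theta+\alpha)U,\qquad 0\le1-\theta+\alpha\le1.$$
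These relations bound $d$, and $\delta\le\Gamma d+2\|u\|_1$ gives the result. ■

## III. Termination analysis of OR-SAGA

In this section $C$ denotes constants that depend only on $N$, $\alpha$ and $\rho\sigma$. The form $W_z$ is comparable to $\|x-z\|^2+\|u\|^2$. For $z\in X$, (4) gives $\|\hat x_i-z\|^2+\|\hat u_i\|^2\le\|y+u_i-z\|^2$. Therefore, whichever index is drawn,
$$W_z^+\le CW_z\qquad\forall z\in X.\tag{6}$$

Consider the supermartingale $\Psi=\Phi+\mathbf 1_{\{\delta>0\}}$. The next lemma shows that it decreases by a fixed amount, however small the error is.

*Lemma 3.1:* For each $\Gamma\ge1$ there is an integer $M\le C\Gamma^2$ such that
$$\mathbb E[\Psi_M]\le\Psi_0-e^{-C\Gamma^2}$$
whenever $\delta_0>0$ and $\Phi_0<\Gamma^2$.

*Proof:* Fix $B(c,r)\subseteq X$ with $W_c(Z^0)<\Gamma^2r^2$. The process $\bar\Psi=W_c/r^2+\mathbf 1_{\{\delta>0\}}$ is a supermartingale that dominates $\Psi$. It suffices to prove the bound with $\bar\Psi_0$ in place of $\Psi_0$ and then take the infimum over balls. Put $M=2N+1+L$. We will first choose $L$, and then a small $\varepsilon>0$.

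If some sequence of at most $M$ draws writes an entry of norm at least $\varepsilon r$, Lemma 2.1 gives $\mathbb E[\bar\Psi_M]\le\bar\Psi_0-2\alpha\varepsilon N^{-M}$. Assume from now on that no sequence does.

Draw $1,\dots,N$ twice and call the resulting state $Z'$. If $\delta'=0$, then $\mathbb E[\bar\Psi_M]\le\bar\Psi_0-N^{-2N}$. Otherwise, put $z=P_X\xi'$ and $v=(c-z)/r$. By (6), $\|v\|^2$ and $\Phi(Z')$ are both at most $W_c(Z')/r^2\le C\Gamma^2$. Lemma 2.2 gives $\delta'\le C\Gamma\varepsilon r$ and an index $j$ with
$$\max\{\|u_j'\|,\|\hat u_j'\|\}\ge\delta'/(C\Gamma).$$
Draw $j$ once if needed, so that its stored entry is at least this large. Then draw another index $L$ times. Call the resulting state $Z''$ and its time $k''\le M$.

Along this sequence, every entry has norm below $\varepsilon r$ from time $N$ on. Each later step therefore moves $x$ by at most $4\varepsilon r$. Since $\|x'-z\|\le C\delta'$, for small $\varepsilon$ we get
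$$\|x^k-z\|\le C(M+\Gamma)\varepsilon r\le r/2,\qquad N\le k\le k''.$$
Every entry $u_l$ held from time $2N$ on was written together with one of these iterates. Thus (5) gives $\langle v,u_l\rangle\le-\|u_l\|/2$. By (3),
$$Y:=\langle v,\xi''-z\rangle\ge\langle v,w''-z\rangle\ge-C\Gamma\delta'+\frac{L\delta'}{C\Gamma}\ge\delta',$$
provided that $L$ is a large enough constant multiple of $\Gamma^2$. By (6), $A:=W_z(Z'')\le C^M\delta'^2$.

For $t\ge1/r$, convexity gives $B(z+v/t,1/t)\subseteq X$. Consequently,
$$\Phi(Z'')\le\|v\|^2-2tY+t^2A.$$
At $t=1/r$ the right side equals $W_c(Z'')/r^2$. Its minimizer satisfies $Y/A\ge C^{-M}/\delta'\ge2/r$ for small $\varepsilon$. Hence
$$\bar\Psi(Z'')-\Psi(Z'')\ge Y^2/(4A)\ge C^{-M}/4.$$
The chosen sequence has probability at least $N^{-M}$, so
$$\mathbb E[\Psi_M]\le\mathbb E[\Psi_{k''}]\le\bar\Psi_0-(CN)^{-M}/4.$$
Both smallness conditions hold with $\varepsilon=e^{-C\Gamma^2}$, which proves the lemma in all cases. ■

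*Theorem 3.2:* Under Assumptions 1.1 and 1.2, OR-SAGA terminates almost surely. If $\Phi_0\le\kappa^2$ with $\kappa\ge1$, then for every $\epsilon\in(0,1)$,
$$\mathbb P\big(\tau\le e^{C\kappa^2/\epsilon}\big)\ge1-\epsilon.$$

*Proof:* Let $\eta=e^{-C\Gamma^2}$ be the decrement in Lemma 3.1. Applying that lemma at times $0,M,2M,\dots$ yields
$$\eta\sum_{l\ge0}\mathbb P(\tau>lM,\ \Phi_{lM}<\Gamma^2)\le\Psi_0\le2\kappa^2.$$
The maximal inequality gives $\mathbb P(\sup_k\Phi_k\ge\Gamma^2)\le\kappa^2/\Gamma^2$. Hence
$$\mathbb P(\tau>KM)\le\frac{\kappa^2}{\Gamma^2}+\frac{2\kappa^2}{\eta K}.$$
Take $\Gamma^2=2\kappa^2/\epsilon$ and $K=\lceil2\Gamma^2/\eta\rceil$. ■

The proof never uses the dimension, so the theorem also holds in Hilbert spaces. Theorem 4.7 will show that the power $\kappa^2$ in the exponent cannot be lowered.

## IV. Termination time for the squared hinge loss

We now consider (2) with margin $1/\kappa$ and
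$$\frac1N\le\alpha\le\frac2{2N-1},\qquad\rho\ge2,\qquad\rho^*=\frac{\kappa}{\sqrt{8\theta}}.$$
We initialize $u_j=\lambda_ja_j$ with $\lambda_j\ge0$, which includes $u_j=0$ and $u_j=\rho\nabla f_j(x^0)$. This form is preserved, with
$$\hat\lambda_j=p\max\{0,\lambda_j+a_j^Ty-b_j\},\qquad p=\frac\rho{1+\rho},\quad q=1-p.\tag{7}$$

### A. Upper bounds

Here $C$, $C_0$, $c$ and $c_0$ are absolute positive constants. Fix $\epsilon\in(0,1]$. We treat two regimes together:

- **(A)** $\rho\ge(1+\epsilon)\rho^*+2$, with $\mathcal T=\epsilon^{-1}N^{3/2}\kappa^2\log(N\kappa)$;
- **(B)** $2\le\rho\le3\kappa$, with $\mathcal T=\exp(17N\kappa^2/\rho)$.

The *subsystem* $J\subseteq[N]$ is obtained by replacing $f_j$ with $0$ for $j\notin J$. Within a subsystem, $X$ and $\delta$ refer to its own minimizers. A state is *clean* if $\lambda_j=0$ for $j\notin J$. It becomes clean once every index has been drawn, which takes at most $N(1+\log N)$ iterations on average.

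In every subsystem, $B(z+t\nu,t/\kappa)\subseteq X$ for $z\in X$ and $t>0$. Letting $t\to\infty$ shows that $\Phi\le\kappa^2$ at every state. From $\theta Q\ge\|u\|^2/3$ we also get
$$\|u\|_1+\|w-z\|+\|y+u_j-z\|\le C_0\sqrt{NW_z}.\tag{8}$$

*Lemma 4.1:* In any subsystem, the expected time to halve $\delta$ is at most $CN^{3/2}\kappa^2$.

*Proof:* The center of $B(P_X\xi^0+\delta_0\nu,\delta_0/\kappa)$ has $W\le4\delta_0^2$. Lemma 2.1 thus gives $\sum_k\mathbb E\|\hat u^k\|_1\le2N\kappa\delta_0$. Since
$$\mathbb E\|u^+\|_1=(1-1/N)\|u\|_1+\|\hat u\|_1/N,$$
we obtain $\sum_k\mathbb E\|u^k\|_1\le N\|u^0\|_1+2N\kappa\delta_0$. Lemma 2.2 and (8) now yield $\sum_k\mathbb E[\delta_k]\le CN^{3/2}\kappa^2\delta_0$. Before the halving time, $\delta_k>\delta_0/2$. ■

*Lemma 4.2:* Let $T_j$ count the draws up to and including the first draw of $j$. For every probability vector $\omega$,
$$\mathbb P\Big(\sum_j\omega_jT_j\ge N+1+c_0\sqrt N\Big)\ge c_0.$$

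*Proof:* Each $T_j$ has mean $N$ and variance $N^2-N$. For $i\ne j$, the smaller of $T_i,T_j$ is geometric with mean $N/2$, and the larger exceeds it by an independent geometric variable with mean $N$. Their covariance is therefore $-N/2$. As $\|\omega\|^2\ge1/N$, the sum $\Sigma=\sum_j\omega_jT_j$ satisfies
$$\operatorname{Var}\Sigma=(N^2-N/2)\|\omega\|^2-N/2\ge N^2\|\omega\|^2/4\ge N/4.$$

Place the draws at the points of an independent Poisson process of rate one. The first arrival times of the indices are independent exponential variables with mean $N$. Their conditional expectations, given the index sequence, are the $T_j$. Jensen's inequality gives $\mathbb E(\Sigma-N)^4\le9N^4\|\omega\|^4$.

The standardized sum $\bar\Sigma$ thus has fourth moment at most $144$. Hölder's inequality gives $\mathbb E\max\{\bar\Sigma,0\}\ge1/24$, and Cauchy–Schwarz gives $\mathbb P(\bar\Sigma\ge1/48)\ge48^{-2}$. This proves the claim for large $N$. For bounded $N$, it suffices that an index with $\omega_j\ge1/N$ is avoided for a bounded number of draws. ■

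For $J\ne\emptyset$, let $\bar a=\sum_{j\in J}\pi_ja_j$ be the point of least norm in $\operatorname{conv}\{a_j:j\in J\}$, and let $\gamma=\|\bar a\|$. Then $\gamma\ge1/\kappa$ and $\bar a^Ta_j\ge\gamma^2$ for $j\in J$. The triangle inequality gives $\pi_j\le(1+\gamma)/2$. Define
$$H_k=\sum_{j\in J}\pi_j(a_j^Tw^k-b_j),\qquad F_k=\bar a^TU^k,\qquad G_k=\sum_{j\in J}\pi_j\lambda_j^k.$$
With $\Lambda=\kappa(\kappa+1)/2$, clean states satisfy
$$H_{k+1}=H_k-\alpha F_k,\qquad\|u^k\|_1\le\kappa^2F_k,\qquad G_k\le\Lambda F_k.\tag{9}$$

*Lemma 4.3:* From a clean state, the expected time until $H_k\le0$ is at most $C\mathcal T$.

*Proof:* Set $D=N+1+c_0\sqrt N$ in (A) and $D=12N\kappa^2/\rho$ in (B). Call a time $k$ *critical* if $H_k\le\alpha DF_k$.

Suppose that $k$ is critical and $H_k>0$, and let $\omega_j=\bar a^Tu_j^k/F_k$. Once every index has been drawn, the current entries alone have decreased $H$ by $\alpha F_k\sum_j\omega_jT_j$. Later entries can only decrease it further. In (A), Lemma 4.2 shows that $H\le0$ at that time with probability at least $c_0$. In (B), this holds with probability at least $4^{-D-1}$, since it suffices to avoid an index with $\omega_j\ge1/N$ for $\lceil ND\rceil$ draws.

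We next bound the wait for a critical time. At a noncritical time, put $\phi=F_k/H_k<1/(\alpha D)$ and $R=G_k/H_k\le\Lambda\phi$. Since $y=w-(1+\alpha)U$, (7) gives
$$\mathbb E_k[G_{k+1}]\ge G_k+\tfrac1N\big[p(H_k-(1+\alpha)F_k)-qG_k\big],$$
where $\mathbb E_k$ conditions on the past. The number $H_{k+1}=(1-\alpha\phi)H_k$ is positive and does not depend on the draw. Therefore
$$N(1-\alpha\phi)\Big(\frac{\mathbb E_k[G_{k+1}]}{H_{k+1}}-R\Big)\ge\Delta:=p\big(1-(1+\alpha)\phi\big)+(\theta\phi-q)R.$$

In (A), we have $(1+\alpha)\phi\le(N+1)/D\le1-c/\sqrt N$. If $\theta\phi\ge q$, this gives $\Delta\ge c/\sqrt N$. Otherwise $\phi\le q$, and
$$\Delta\ge p(1-2q)-\Lambda\phi(q-\theta\phi)\ge q^2\Big[\rho(\rho-1)-\frac{\kappa(\kappa+1)}{8\theta}\Big]\ge\frac\epsilon9.$$
The last step uses $q^2\rho(\rho-1)\ge2/9$ and
$$\rho(\rho-1)\ge(1+\epsilon)^2(\rho^*+\tfrac12)^2\ge(1+\epsilon)^2\frac{\kappa(\kappa+1)}{8\theta}.$$
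In (B), we have $\phi\le\rho/(12\kappa^2)\le1/4$ and $qR\le1/12$, so $\Delta\ge1/4$. In both regimes, the ratio $G/H$ has drift at least $c\epsilon N^{-3/2}$.

This remains true when the ratio is capped at $3\Lambda$. To see this, note that $R\le G_k/H_{k+1}\le\Lambda$, because $(1+\alpha)\phi\le1$. A draw that reaches the cap gains at least $2\Lambda$ relative to $G_k/H_{k+1}$. A draw of $j$ loses at most $\pi_j\lambda_j^k/H_{k+1}$, and these losses sum to at most $\Lambda$. So the drift is at least $\Lambda/N$ whenever the cap matters.

By optional stopping, the mean wait for a critical time is at most $C\epsilon^{-1}N^{3/2}\kappa^2$, where we may take $\epsilon=1$ in (B). Repeating the trial until it succeeds multiplies its mean duration by at most $1/c_0$ in (A), and by at most $4^{D+1}$ in (B). In (B) the polynomial factors are absorbed, since $12\log4<17$ and $N\kappa^2/\rho\ge N\kappa/3$. ■

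*Lemma 4.4:* In a subsystem $J\ne\emptyset$, from any state, there is a stopping time of mean at most $C\mathcal T$ at which some $j\in J$ satisfies
$$b_j-a_j^Tz\ge2C_0N\delta,\qquad z=P_X\xi.$$

*Proof:* Wait for a clean state, and then for a time $k$ with $H_k\le0$. If $\delta_k=0$, any $j\in J$ works. Otherwise, wait until the first $l>k$ with $\delta_l\le\delta_k/t$, where $t=16C_0N^2\kappa^2$. Lemmas 4.1 and 4.3 bound the mean total wait by $C\mathcal T$.

Let $z=P_X\xi^l$ and $\ell=\alpha\sum_{k\le m<l}\|u^m\|_1$. By (9), $\ell\le-\kappa^2H_l$. By (3) and (8),
$$t\delta_l\le\delta_k\le\|w^k-z\|+4\|u^k\|_1\le C_0\sqrt N\delta_l+5N\ell.$$
Hence $-H_l\ge3C_0N\delta_l$, and
$$\sum_{j\in J}\pi_j(b_j-a_j^Tz)\ge-H_l-\|w^l-z\|\ge2C_0N\delta_l.$$
Some slack is at least as large as this average. ■

*Theorem 4.5:* For (2) with margin $1/\kappa$ and $1/N\le\alpha\le2/(2N-1)$, the following bounds hold in every dimension and from every starting point.

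(i) If $\rho\ge(1+\epsilon)\rho^*+2$, then $\mathbb E[\tau]\le C\epsilon^{-1}N^{5/2}\kappa^2\log(N\kappa)$.

(ii) If $2\le\rho\le3\kappa$, then $\mathbb E[\tau]\le CN\exp(17N\kappa^2/\rho)$.

*Proof:* We construct an auxiliary run with the same draws. Start from $J=[N]$, wait for the time in Lemma 4.4, and delete from $J$ the index it provides. Repeat until $J$ is empty, and then wait until $u=0$. The mean duration is at most $B=CN\mathcal T$.

Suppose that $j$ is deleted at time $l$, with associated point $z$. This point minimizes all later subsystems, so $W_z$ remains a supermartingale. With probability at least $1-1/(4N)$, it never exceeds $4N\delta_l^2$. On that event, (8) and Lemma 4.4 give $y^k+u_j^k\in X_j$ for all $k\ge l$. The map $\operatorname{prox}_{\rho f_j}$ fixes these points, so deleting $j$ has no effect.

With probability at least $3/4$, this holds for all $j$. The two runs then coincide, and at the end $u=0$ and $x=y\in X_j$ for every $j$. Markov's inequality gives $\mathbb P(\tau\le4B)\ge1/2$ from every state. Hence $\mathbb E[\tau]\le8B$. ■

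The same proof with $p=1$ and $q=0$ gives (i) for indicator functions of halfspaces with margin $1/\kappa$.

### B. Lower bounds

We use an elementary form of Hajek's drift argument [8].

*Lemma 4.6:* Let $V_k$ be an adapted process with $V_0\le a$, let $T$ be a stopping time, and let $t>0$. Suppose that for $k<T$ we have $t(V_{k+1}-V_k)\le1$, and also $\mathbb E_k[e^{t(V_{k+1}-V_k)}]\le1$ whenever $V_k\ge a$. Then
$$\mathbb P(T\le k,\ V_T\ge a+d)\le(k+1)e^{1-td}.$$

*Proof:* Each step increases $\mathbb E[e^{tV_{k\wedge T}}]$ by at most $e^{ta+1}$. Apply Markov's inequality. ■

*Theorem 4.7:* Let $\epsilon\in(0,1)$ and
$$2\le\rho\le(1-\epsilon)\rho^*\sqrt{N/(2N-2)}.$$
There are an instance of (2) in $\mathbb R^2$ with margin $1/\kappa$ and a point $x^0$ such that, with $u_j^0=\rho\nabla f_j(x^0)$,
$$\mathbb P(\tau\le k)\le C(k+1)e^{-c\rho}\qquad\forall k\ge0.$$
If $N=2$, the exponent $c\rho$ can be replaced by $c\kappa^2/\rho$. The constants $C,c>0$ depend only on $N$ and $\epsilon$.

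*Proof:* Define the orthogonal vectors $s=(1,-1,\dots,-1)$ and $g=\frac2N(N-1,1,\dots,1)$ in $\mathbb R^N$. Take
$$a_j=\Big(s_j\sqrt{1-g_j^2/\kappa^2},\ g_j/\kappa\Big),\qquad b_j=0,\qquad x^0=(0,1).$$
By concavity of the sine, the unit bisector of $a_1,a_2$ has inner product at least $(g_1+g_2)/(2\kappa)=1/\kappa$ with both. This gives the margin. Put $\beta=\rho/\kappa^2$. The bound on $\rho$ implies $\kappa^{-2}\le\beta\le q$ and $\kappa^{-2}\le q^2$.

Write $x=(h\eta,h\kappa)$ and $\lambda=\rho h\mu$. Initially $h>0$, $\eta=0$ and $\mu=g$. While $h>0$ and $\mu,\eta$ stay bounded, (7) shows that drawing $i$ writes $\lambda_i^+=\rho h(\mu_i+d_i)$, where
$$d_i=q(g_i-\mu_i+s_i\eta)-p\alpha s_i\,s^T\mu+O(\kappa^{-2}),\tag{10}$$
provided that $\mu_i+d_i>0$. With $e_i$ the $i$th coordinate vector, we then have
$$\frac{h^+}h=1-\beta(\alpha g^T\mu+g_id_i),\qquad\mu^+=\frac h{h^+}(\mu+d_ie_i),\qquad s_i\eta^+=\mu_i^+-g_i+O(\kappa^{-2}).\tag{11}$$
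The last relation expresses $\lambda_i^+=\rho a_i^Tx^+$. The run has not terminated while $h$ and $\mu$ are positive.

*General $N$.* By enlarging $C$, we may assume that $q$ is small. Put $S=g^T\mu/\|g\|^2$, and let $T$ be the first exit time from the region
$$\tfrac12\le S\le2,\qquad|\mu_i-\mu_j|\le\tfrac1{2N}\quad(i,j\ge2).$$
We claim that $s^T\mu=O(q)$ until time $T$. Given this bound at one step, we have $\mu_1=Sg_1+O(q)$, and the other coordinates have mean $Sg_2+O(q)$. Thus $\mu$ is bounded, with all coordinates at least $1/(3N)$, and $\eta$ is bounded by (11). Relations (10) and (11) apply and give
$$s^T\mu^+=(1-p\alpha)s^T\mu+O(q),\qquad\mu^+-\mu=O(q).$$
In the first estimate, the constant depends only on $N$ as long as $|s^T\mu|\le1$. The claim follows by induction, and so $\tau\ge T$.

Set $\zeta=\theta\rho^2\|g\|^2/\kappa^2$. Since $\|g\|^2=4(N-1)/N$, we have $\zeta\le(1-\epsilon)^2/4$. Averaging (10) and (11) over $i$ gives, for fixed $v\perp s$,
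$$\mathbb E_k[v^T(\mu^+-\mu)]=\frac qN\big[v^Tg-(1-\zeta S)v^T\mu\big]+O(q^2).$$
For $v=g/\|g\|^2$, the bracket equals $1-S+\zeta S^2$. It is at most $-\epsilon/2$ on $[2-\epsilon/2,2]$ and at least $1/4$ on $[1/2,3/4]$. For $v=e_i-e_j$ with $i,j\ge2$, the bracket is at most $-1/(8N)$ when $\mu_i-\mu_j\ge1/(4N)$.

Near each face of the region, the drift therefore points inward and has size at least $cq$, while the increments are $O(q)$. By Hoeffding's lemma, Lemma 4.6 applies with $t=c/q$ to $S$, to $-S$ and to each $\mu_i-\mu_j$. A union bound proves the first estimate.

*The case $N=2$.* Let $c_1>0$ be a small absolute constant. If $\rho>c_1\kappa$, then $\rho\ge c_1^2\kappa^2/\rho$, and the first estimate suffices. Otherwise $\beta\le2c_1^2q$. Put $\ell_j=\mu_j-1$ and $V=\max\{|\ell_1|,|\ell_2|\}$. While $V\le3/4$, (10) reads
$$\ell_i+d_i=p(1-\alpha)\ell_i+p\alpha\ell_j+qs_i\eta+O(\beta),\qquad j\ne i.$$
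By (11), $|\eta|\le V+O(\beta)$, so $V^+\le V+O(\beta)$. If the previous draw was $j$, then $s_i\eta=-\ell_j+O(\beta)$. Since $p\alpha\ge q$, in this case
$$|\ell_i^+|\le(1-2q)V+O(\beta).$$

Observe $V$ after blocks of three draws, and stop when it exceeds $1/2$. Every block increases it by at most $C_1\beta$, for an absolute constant $C_1$. With probability $1/4$ the three draws alternate, and the new value is at most $(1-2q)V+C_1\beta$. If $V\ge1/4$ and $c_1$ is small, this is a decrease of at least $7C_1\beta$. As $\frac34e^{0.1}+\frac14e^{-0.7}<1$, Lemma 4.6 applies with $a=d=1/4$ and $t=1/(10C_1\beta)$. This gives the exponent $c\kappa^2/\rho$. ■

For $N=2$ and large $\kappa$, Theorems 4.5 and 4.7 locate the threshold exactly. The worst-case mean termination time is $\exp(\Theta(\kappa^2/\rho))$ for $2\le\rho\le(1-\epsilon)\rho^*$, and it is $O(\kappa^2\log\kappa)$ for $\rho\ge(1+\epsilon)\rho^*$. For general $N$, the threshold in Theorem 4.5(i) cannot be lowered by more than a factor $\sqrt2$.

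These bounds also give a provable benefit of over-relaxation. Take $N=2$ and $\rho=\kappa/3$. Point-SAGA has $\rho^*=\kappa/\sqrt8>\rho$, so it needs $e^{\Omega(\kappa)}$ iterations on the instance above. OR-SAGA with $\alpha=2/3$ has $\rho^*=\kappa\sqrt{3/32}<\rho$, so it needs $O(\kappa^2\log\kappa)$ iterations on average. Random sampling is essential to Theorem 3.2: in the last part of the proof, cyclic draws keep $V$ below $1/2$ forever.

We do not claim that the polynomial in Theorem 4.5(i) is optimal, and it does not improve on the perceptron [12] as a bound for finding a separating hyperplane. The exact threshold for $N>2$ remains open. So does the range $\alpha>2/(2N-1)$, which includes the value $10/N$ tested in [11].
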